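# The Smoothed Complexity of Finding Local Optima in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan et al. (2025) proved that local optima of contrastive objectives are hard to find: PLS-hard when the goal is to satisfy weighted triplets, and CLS-hard for the Triplet Loss. Their reductions prescribe the weights to exponential precision, and they asked what remains under random perturbation. We answer this for both kinds of objective.

For the Triplet Loss we strengthen their theorem. In every dimension, CLS-hardness holds for a list of triplets simultaneously under *all* weights in $[1/2,1]$. Locating a true local minimum to constant accuracy is PLS-hard in the same sense.

For the discrete objectives, noise removes the hardness. We give an algorithm that finds an exact local optimum of a smoothed instance with polynomially many local moves. It applies to every local search problem whose objective is a sum of perturbed weights. In particular, it solves LocalMaxCut on arbitrary graphs in smoothed polynomial time under Gaussian or uniform noise.

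## 1 Introduction

Contrastive learning builds a representation of a dataset from comparisons. A triplet $(x,y,z)$ says that the anchor $x$ should lie nearer to $y$ than to $z$, and a weight records how much this comparison matters. Three objectives are standard.

1. **Triplet maximization in $\mathbb R^d$:** place the items in Euclidean space so that the satisfied triplets have large total weight.
2. **Triplet maximization on trees:** do the same on the leaves of a rooted binary tree.
3. **Triplet Loss minimization** (Schroff et al., 2015): for a margin $\alpha>0$, minimize
$$\mathcal L(f)=\sum_{t=(x,y,z)}w_t\max\{h_t(f),0\},\qquad h_t(f)=\|f(x)-f(y)\|^2-\|f(x)-f(z)\|^2+\alpha .$$

The main theorem of Yan et al. (2025) states that finding a local optimum is PLS-hard for Objectives 1 and 2 and CLS-hard for Objective 3. Their proofs store the hard problem in the weights. For instance, each coefficient of a quadratic program is obtained as an exact signed combination of triplet weights. A small change in the weights destroys this information, and they propose smoothed analysis (Spielman and Teng, 2004) as an open direction.

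> **Motivating Question:** *Are local optima still hard to find when the weights are imprecise or random?*

### 1.1 Our contributions

**Theorem** (Abridged; see Theorems 3.1 and 4.1, Corollaries 3.4 and 4.2, and Proposition 2.2).

*(a) In every dimension $d\ge1$, finding an approximate stationary point of the Triplet Loss is CLS-complete. The reduction outputs a list of triplets and no weights, and it is correct for every assignment of weights in $[1/2,1]$. In the same sense, finding a point within a small constant distance of a local minimum is PLS-hard.*

*(b) Suppose that the $m$ weights are independent and normalized, with unimodal densities bounded by $\phi$. With probability $1-\delta$, an exact local optimum of Objective 1 or 2 can be found with $O(m^6\phi^2\delta^{-6})$ local moves. The same holds for every linear local search problem.*

Part (a) contains the CLS-hardness theorem of Yan et al. and extends it to smoothed instances. Part (b) shows that their PLS-hardness theorems do not extend in this way. The running time in (b) is polynomial in the bit model for trees and for the line, and in a unit-cost real model for fixed $d\ge2$.

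**Earlier hardness results.** Vlatakis-Gkaragkounis and Xiong (2026) proved CLS-completeness for margins $\alpha\ge d$, where the loss is a quadratic polynomial. For quadratic programs, three further results are known.

- Finding a KKT point is CLS-hard with unary coefficients (Deligkas et al., 2026).
- Finding a second-order stationary point is PLS-hard (Kontogiannis, Panageas and Pollatos, 2026).
- Finding an exact local minimizer on a box is NP-hard (Kontogiannis, Pagourtzis and Panageas, 2026).

Hardness on a box transfers to the Triplet Loss through the reduction of Yan et al., but only for precisely chosen weights. The new feature of (a) is that each weight may vary independently by a constant factor.

**Earlier smoothed bounds.** For LocalMaxCut, the smoothed running time of local search is quasi-polynomial (Etscheid and Röglin, 2017), and polynomial on complete graphs (Angel et al., 2017). The best bound we know on general graphs, for any algorithm, is $\phi n^{O(\sqrt{\log n})}$ (Chen et al., 2020). Giannakopoulos et al. (2024) give polynomial bounds under structural conditions on the neighborhood. Without such conditions, improving sequences can be superpolynomially long even after smoothing (Michel and Scott, 2023).

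These upper bounds hold for all improving sequences and all bounded densities. Part (b) uses a different algorithm and assumes unimodal densities. In return it is polynomial with no structural condition.

**Challenges and proof ideas.** With unknown weights, no two terms of the loss can be made to cancel. However, the location of the kink of a hinge does not depend on its weight. We use kinks as exact penalties that force the items to evaluate a circuit. A single further triplet minimizes the output, so its weight only rescales the objective. The main difficulty is to exclude stationary points at which the circuit is evaluated incorrectly. The idea of letting multipliers perform backpropagation comes from Fearnley et al. (2024). Extracting arithmetic from a curved constraint at a tiny scale is in the spirit of Miltzow and Schmiermann (2021).

For the algorithm, we run greedy local search while the weights follow a random walk that *ends* at the input. Because the input is noisy, this is statistically close to a walk that *starts* at the input. Along such a walk the expected total gain is bounded. On the other hand, fresh noise makes most nonzero gains large. So at most times no move is needed. We use the isolation argument of Mulmuley et al. (1987) and the rounding-and-certifying scheme of Beier and Vöcking (2006). Random-walk perturbations appear in online learning (Devroye et al., 2013), and continuation from a random instance appears in polynomial system solving (Beltrán and Pardo, 2009).

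## 2 Preliminaries

### 2.1 Discrete objectives and smoothed instances

> **LinearLocalSearch Problem.**
> **Input:** A set of solutions with an initial solution $s_0$, finite neighborhoods $\mathcal N(s)\ni s$, feature vectors $x(s)\in\{0,1\}^m$, and weights $w\in\mathbb R^m$. Nothing else depends on $w$.
> **Output:** A solution $s$ with $\langle w,x(s')\rangle\le\langle w,x(s)\rangle$ for all $s'\in\mathcal N(s)$.

A *scan* of $s$ lists its neighbors and their feature vectors. For Objectives 1 and 2, $x(s)$ indicates the satisfied triplets. A move relocates one item to an unoccupied point of $\mathbb R^d$, or one leaf within the tree. Betweenness triplets, which require $x$ and $z$ to be a farthest pair, fit the same description.

The weights are *$\phi$-smoothed* if they are independent, $\mathbb E|w_i|\le1$, and each has a unimodal density bounded by the integer $\phi$. After scaling, this includes arbitrary weights in $[0,1]$ plus Gaussian or uniform noise of width $\sigma\le1$, with $\phi=O(1/\sigma)$. The algorithm knows $\phi$ but not the densities.

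LocalMaxCut asks for a cut that cannot be improved by moving one vertex. With integer edge weights it is PLS-complete (Schäffer and Yannakakis, 1991).

### 2.2 Continuous objectives and CLS

A point of a box is a *$\delta$-KKT point* of a smooth function if its gradient $G$ satisfies, for every coordinate $j$,
$$G_j\le\delta\ \text{ unless } j \text{ is at its lower bound},\qquad G_j\ge-\delta\ \text{ unless } j\text{ is at its upper bound}.\tag{1}$$

We use two published results, both with $\delta$ in binary. Finding a $\delta$-KKT point of an integer quadratic on $[0,1]^n$ is CLS-hard (Fearnley et al., 2024). The task is in CLS whenever the function and its gradient are given by well-behaved arithmetic circuits, with Lipschitz constants in binary (Fearnley et al., 2023). Circuits of bounded multiplicative depth suffice.

**Definition 2.1.** An embedding $f$ is *$\varepsilon$-stationary* if there are $\theta_t\in[0,1]$ such that

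- $\theta_t=1$ when $h_t(f)>\varepsilon$, and $\theta_t=0$ when $h_t(f)<-\varepsilon$;
- $G=\sum_tw_t\theta_t\nabla h_t(f)$ satisfies (1) with $\delta=\varepsilon$.

For $\varepsilon=0$ this is Clarke stationarity. It holds at every local minimum, and it is the condition of Yan et al. wherever $\mathcal L$ is differentiable. A $0$-stationary point is $\varepsilon$-stationary for every $\varepsilon$.

> **LocalTripletLoss-Euclidean Problem.**
> **Input:** Items $V$, two fixed pivots $A,B\in\mathbb R^d$, a list of weighted triplets on $V\cup\{A,B\}$, a margin $\alpha>0$, and a tolerance $\varepsilon>0$ in binary.
> **Output:** An $\varepsilon$-stationary embedding $f:V\to[0,1]^d$.

**Proposition 2.2.** *This problem is in CLS, with no restriction on the margin.*

**Proof.** Replace each $\max\{h,0\}$ by $\theta h-\varepsilon\theta^2/2$, where $\theta=\min\{1,\max\{0,h/\varepsilon\}\}$. This function of $h$ has derivative $\theta$. The new loss and its gradient have circuits of bounded multiplicative depth and Lipschitz constants of polynomial bit length. Its $\varepsilon$-KKT points are $\varepsilon$-stationary for $\mathcal L$. ∎

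## 3 Smoothed polynomial time for discrete objectives

**Theorem 3.1.** *There is a randomized algorithm for LinearLocalSearch that outputs only exact local optima. For $\phi$-smoothed weights and every $\delta\in(0,1)$, with probability at least $1-\delta$ it stops after $O(m^6\phi^2\delta^{-6})$ scans, having read $O(\log(2m\phi/\delta))$ fractional bits of each weight.*

The probability is over the weights and the algorithm's coins. When scans take polynomial time, this is smoothed polynomial time in the sense of Beier and Vöcking (2006).

### 3.1 The algorithm

Call $s$ *certified* for $a\in\mathbb Z^m$ if $\langle a,x(s')-x(s)\rangle\le-m$ for all $s'\in\mathcal N(s)$ with $x(s')\ne x(s)$. Rounding changes such an inner product by at most $m$. Hence a solution certified for $\lfloor Qw\rfloor$, where $Q>0$, is a local optimum for $w$.

For an integer $J\ge1$ put
$$k=2m^2J,\qquad M=6m^3\phi J^3,\qquad T=M^2,\qquad Q=m\phi kMJ.$$

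**Trial($J$).**

1. Draw $\tau$ uniformly from $\{1,\dots,T\}$ and $\xi_1,\dots,\xi_T$ uniformly from $\{-k,\dots,k\}^m$, all independently. Let $S_t=\xi_1+\dots+\xi_t$.
2. Set $a_0=\lfloor Qw\rfloor-S_\tau$ and $a_t=a_0+S_t$. Thus $a_\tau=\lfloor Qw\rfloor$.
3. For $t=1,\dots,\tau-1$, let $s_t$ maximize $\langle a_t,x(\cdot)\rangle$ over $\mathcal N(s_{t-1})$, breaking ties by a fixed rule.
4. If $s_{\tau-1}$ is certified for $a_\tau$, output it. Otherwise the trial fails.

The algorithm runs trials with $J=1,2,4,\dots$ until one succeeds.

For the analysis, define the *forward experiment* by using $a_0=\lfloor Qw\rfloor$ in Step 2 and continuing Step 3 up to time $T$. It too fails when $s_{\tau-1}$ is not certified for $a_\tau=a_0+S_\tau$. Every coordinate of the walk satisfies $\mathbb E|S_{t,i}|\le k\sqrt T=kM$.

**Lemma 3.2.** *The failure probabilities of the trial and the forward experiment differ by at most $1/J$.*

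**Proof.** The superlevel sets $I_y$ of a unimodal density $p\le\phi$ are intervals. So shifting $p$ by $b$ changes it in total variation by
$$\int\bigl(p(u)-p(u-b)\bigr)_+\,du=\int_0^\phi|I_y\setminus(I_y+b)|\,dy\le\phi|b|.$$

Condition on $\tau$ and the $\xi_t$. Failure is then the same function of $a_0$ in both experiments. In one, $a_0=\lfloor Q(w-S_\tau/Q)\rfloor$, and in the other, $a_0=\lfloor Qw\rfloor$. By independence of the weights, these laws are within total variation distance $\phi\|S_\tau\|_1/Q$. The expectation of this quantity is at most $m\phi kM/Q=1/J$. ∎

**Lemma 3.3.** *The forward experiment fails with probability at most $2/J$.*

**Proof.** Write $x_t=x(s_t)$, and let $\gamma_t=\langle a_t,x_t-x_{t-1}\rangle\ge0$ be the gain at time $t$.

*The gain is usually small.* We have
$$\langle a_t,x_t\rangle-\langle a_{t-1},x_{t-1}\rangle=\gamma_t+\langle\xi_t,x_{t-1}\rangle .$$
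In the forward experiment $\xi_t$ is independent of $x_{t-1}$, so the last term has mean zero. Also $x_0$ is fixed and $\mathbb Ea_T=\mathbb Ea_0$. Summing over $t$ gives
$$\sum_{t=1}^T\mathbb E\gamma_t=\mathbb E\langle a_T,x_T-x_0\rangle\le\mathbb E\|a_T\|_1\le m(Q+1+kM)\le3mQ.$$
Since $\tau$ is independent of the process, Markov's inequality yields $\Pr[\gamma_\tau>m]\le3Q/T=1/J$.

*The best neighbor is usually isolated.* Fix $t$ and condition on $a_0,\xi_1,\dots,\xi_{t-1}$. This determines the set $X=\{x(s):s\in\mathcal N(s_{t-1})\}$. Let $\Gamma_t$ be the difference in $\langle a_t,\cdot\rangle$ between the best and second-best elements of $X$, with $\Gamma_t=\infty$ if $|X|=1$. For each coordinate $i$ that is not constant on $X$, put
$$D_i=\max_{y\in X,\ y_i=1}\langle a_t,y\rangle-\max_{y\in X,\ y_i=0}\langle a_t,y\rangle .$$
The two best elements differ in some coordinate $i$, and for that coordinate $|D_i|=\Gamma_t$. Given the other coordinates of $\xi_t$, the number $D_i$ equals $\xi_{t,i}$ plus a constant. A union bound gives
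$$\Pr[\Gamma_t\le m]\le\frac{m(2m+1)}{2k+1}\le\frac1J .$$

Finally, suppose that $\gamma_\tau\le m<\Gamma_\tau$. Then $x_{\tau-1}$ is the best element of $X$, and every other element is worse by more than $m$. So $s_{\tau-1}$ is certified. ∎

**Proof of Theorem 3.1.** Every output is certified for some $\lfloor Qw\rfloor$ and is therefore a local optimum. By the two lemmas, Trial($J$) fails with probability at most $3/J$. Apply this to the first power of two with $J\ge3/\delta$. The trials up to that one use $O(m^6\phi^2J^6)$ scans in total.

For the bound on bits, first increase $m$ and $\phi$ to powers of two, padding with unused features whose weights the algorithm draws uniformly from $[0,1]$. Then every $Q$ is a power of two. ∎

### 3.2 Consequences for contrastive objectives

**Corollary 3.4.** *For $\phi$-smoothed weights, a local optimum can be found in smoothed polynomial time for triplet maximization on trees, and for contrastive or betweenness triplets on the line. For fixed $d\ge2$ the same holds on a unit-cost real machine that can extract roots of polynomials of bounded degree.*

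**Proof.** We only have to implement scans. A tree on $n$ leaves has $O(n^2)$ neighbors. In Euclidean space it suffices for $\mathcal N(s)$ to contain a representative of each feature vector reachable by one move.

On the line, start from the positions $1,\dots,n$. As one item moves, a triplet can change status only at a point $y$, $(y+z)/2$ or $2y-z$, where $y,z$ are positions of other items. List those of these points that are unoccupied, the midpoints between all consecutive points, and one point at distance $1$ beyond each end. Coordinates remain dyadic and gain $O(1)$ bits per move.

In $\mathbb R^d$, the triplets and the requirement of distinct positions are sign conditions on $O(m+n)$ polynomials of degree at most two in the moving point. For fixed $d$, a point realizing each feasible sign pattern can be found with polynomially many of the permitted operations (Basu et al., 2006, Chapter 13). ∎

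Theorem 3.1 applies equally to LocalMaxCut on any graph, to weighted constraint satisfaction under flips of boundedly many variables, and to the traveling salesman problem under $k$-Opt for fixed $k$.

The dependence on $\phi$ cannot be made polylogarithmic unless PLS has randomized polynomial-time algorithms. Indeed, adding noise from $[0,1/(2m)]$ to integer weights creates no new local optimum, and after normalization $\log\phi$ is polynomial in the input length.

## 4 Robust hardness for continuous objectives

Let $W\ge1$ be an integer given in unary. A *$W$-robust reduction* is a polynomial-time reduction that outputs triplets with polynomially bounded positive integer *nominal weights* $\hat w_t$. Its decoder does not see the actual weights, and must be correct for all real weights with
$$\hat w_t\le w_t\le W\hat w_t .$$

**Theorem 4.1.** *There are absolute constants $\alpha,\varepsilon_0>0$, and pivots $A,B$ depending only on $d$, such that the following hold for every $d\ge1$ and $W\ge1$.*

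1. *Every problem in CLS has a $W$-robust reduction to LocalTripletLoss-Euclidean with this margin and these pivots.*
2. *Every problem in PLS has a $W$-robust reduction to finding a point within $\ell_\infty$-distance $\varepsilon_0$ of a local minimum of such a loss.*

**Corollary 4.2.** *Both statements hold for reductions that output an unweighted list of triplets, with repetitions, and are correct for all weights in $[1/2,1]$. In particular, suppose that a polynomial-time algorithm finds an $\varepsilon$-stationary point with probability $1/2$ when the weights are independent and uniform on $[1/2,1]$. Then every problem in CLS is solvable in randomized polynomial time.*

**Proof.** Take $W=2$ and list triplet $t$ exactly $\hat w_t$ times. Twice the total weight of its copies lies in $[\hat w_t,2\hat w_t]$. Halve the tolerance, and merge the $\theta$ values of the copies by taking their weighted average. ∎

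The tolerance in part 1 is exponentially small, as in the earlier CLS-hardness results. Our pivots lie just outside the cube, which the problem definition of Yan et al. allows.

### 4.1 Circuits built from one triplet equation

On the line with margin $9$, the kink of $(x,y,z)$ is at $z=g^\pm(x,y)$, where
$$g^\sigma(x,y)=x+\sigma\sqrt{(y-x)^2+9},\qquad\sigma\in\{+1,-1\}.$$
These are our only gates. They commute with translations. The pair $(\partial_xg^\sigma,\partial_yg^\sigma)$ equals $(1,0)$ when $y=x$, and $(1/5,4/5)$ when $y=x+4\sigma$.

Let $\bar v>0$ be a small absolute constant, fixed in Section 4.2. The sources of a circuit are variables $v_1,\dots,v_n\in[0,\bar v]$, the constant $\bar v$, and two copies of each of $0,-2,7$. The copies allow every gate to read two distinct nodes. We derive further constants, building $3$ twice:
$$\pm3=g^\pm(0,0),\quad 6=g^+(3,3),\quad 4=g^-(7,7),\quad 1=g^+(-2,-2),\quad -4=g^-(1,-3).$$

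The rest of a circuit consists of two kinds of blocks. Their inputs are variables, $\bar v$, $0$, or outputs of earlier blocks.

**Addition.** $\mathrm{Add}(t,t')$ is the last of the five gates
$$z_1=g^+(-4,t),\quad z_2=g^+(t',4),\quad z_3=g^+(z_1,z_2),\quad z_4=g^-(z_3,6),\quad z_5=g^-(z_4,3).$$
At $t=t'=0$ their values are $1,5,6,3,0$. By the chain rule,
$$\mathrm{Add}(t,t')=\kappa(t+t')+O(t^2+t'^2),\qquad\kappa=4/25.$$

**Squaring.** For a block output $t$, let
$$\mathrm{Sq}^\sigma(t)=g^{-\sigma}\bigl(g^\sigma(0,t),3\sigma\bigr)=\sigma t^2/6+O(t^4).$$

The next two lemmas are proved in Appendix A. Throughout, $O(\cdot)$ hides absolute constants.

**Lemma 4.3 (Ranges).** *For every sufficiently small constant $\zeta>0$ and every $\bar v\le\zeta$, each node $z$ of such a circuit can be assigned an interval $I(z)=[b(z)-r(z),\,b(z)+r(z)]$ from a fixed finite list, with $|b(z)|\le7$ and $\zeta\le r(z)\le1$, as follows. Source values lie at least $\zeta$ inside their intervals. For each gate $z=g^\sigma(x,y)$ we have $b(z)=g^\sigma(b(x),b(y))$ and*
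$$|\partial_xg^\sigma|\,r(x)+|\partial_yg^\sigma|\,r(y)\le r(z)-3\zeta\qquad\text{on }I(x)\times I(y).\tag{2}$$

By the mean value theorem, such a gate maps $I(x)\times I(y)$ to points at least $3\zeta$ inside $I(z)$. We fix a rational $\zeta$ for which the lemma holds and for which $t\mapsto\mathrm{Add}(t,0)$ has derivative in $[1/10,1/2]$ on $[0,\zeta]$.

**Lemma 4.4 (Quadratics).** *Given a nonzero integer quadratic $q$ on $[0,1]^n$ and $\delta\in(0,1]$, one can build in polynomial time a circuit with $N$ nodes and output*
$$F(v)=\beta\eta^2H(u),\qquad u_i=\psi(v_i)/\eta .$$
*Here $\psi:[0,\bar v]\to[0,\eta]$ is an increasing diffeomorphism computed by a subcircuit, and $\beta,\eta,\psi'\in[2^{-O(N)},1]$. All first and second partial derivatives of $H-q$ are at most $\delta/2$ in absolute value on $[0,1]^n$.*

### 4.2 The reduction

We work in the box $[1,R]\times[0,R-1]^{d-1}$ with margin $9$, where $R$ is an absolute constant. Translating and scaling to the unit cube gives $\alpha=9/(R-1)^2$ and changes tolerances by constant factors. Set $A=0$. Set $B=1/2$ if $d=1$, and $B=(0,1/d,\dots,1/d)$ otherwise.

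Call the numbers $c_j=\sqrt{1+9j}$, $j\ge0$, *marks*. Fix an integer $c\equiv1\pmod 9$ so large that consecutive marks above $c-15$ are less than $\zeta$ apart. Then $c$, $c-2$ and $c+7$ are marks. Let $c+\bar v$ be the mark following $c$. Let $R=c+20$, and let $c_K$ be the last mark below $c+15$.

The items are two *rulers* $C_0,\dots,C_K$ and $C'_0,\dots,C'_K$, one item for each variable, and one for each gate. A circuit value $a$ is represented by the point $(c+a,0,\dots,0)$. The constant sources are the ruler items of the corresponding marks.

A *link of strength $\mu$* on $(x,y,z)$ consists of $(x,y,z)$ with nominal weight $(W+1)\mu$ and $(x,z,y)$ with nominal weight $\mu$. If $h$ is the hinge argument of the first triplet, that of the second is $18-h$. For $\varepsilon<1$ and any admissible weights, the link therefore contributes $\lambda\nabla h$ to $G$, where
$$h>\varepsilon\ \Rightarrow\ \lambda\ge\mu,\qquad h<-\varepsilon\ \Rightarrow\ \lambda\le-\mu.\tag{3}$$

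The strength of a single triplet is its nominal weight. We list the constraints from lightest to heaviest.

**Type A (Objective).** For the output gate $o$, add $(A,o,B)$ with strength $1$.

**Type B (Gates).** For each gate $z=g^\sigma(x,y)$, add a link on $(x,y,z)$ of strength $\mu=\lceil3WR/\zeta\rceil$.

**Type C (Walls).** For each variable or gate $z$, choose marks $c_i<c_j$ and add $(A,C_{i-1},z)$ and $(A,z,C_{j+1})$. For a variable the marks are $c$ and $c+\bar v$. For a gate they lie inside $c+I(z)$, at distance between $\zeta$ and $2\zeta$ from its respective ends.

**Type D (Rulers).** For $j=K,\dots,1$, add a link on $(A,C_{j-1},C_j)$. Then add $(A,C_0,B)$. Do the same for the second ruler.

**Type E (Flattening).** If $d\ge2$, add $(z,A,B)$ for every item $z$.

The remaining strengths are assigned in levels: first Type C, then one level for each ruler index $K,\dots,0$, then Type E. A level receives strength $d(2RWS+1)$, where $S$ is the total nominal weight of all lighter triplets. Every partial derivative of a hinge argument is at most $2R$ in absolute value. So the lighter triplets contribute at most $2RWS$ to any coordinate of $G$. The number of levels is an absolute constant, so all nominal weights are polynomial in $N,W,d$.

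### 4.3 Stationary points evaluate the circuit

Fix admissible weights and an $\varepsilon$-stationary embedding. We assume $0\le\varepsilon\le2^{-CN}/W$ for a sufficiently large absolute constant $C$. We use the name of an item also for its first coordinate.

**Lemma 4.5.** *Every item lies on the first axis. The items $C_j,C'_j$ are within $O(\varepsilon)$ of $c_j$. Every variable or gate lies between its two wall marks, up to $O(\varepsilon)$.*

**Proof.** A Type E triplet has $h=2\langle f(z),B\rangle-\|B\|^2+9>8$ and gradient $2B$. It outweighs all lighter triplets, so $G>\varepsilon$ in coordinates $2,\dots,d$ of $z$. By (1), these coordinates are zero. Type E contributes nothing to first coordinates.

The triplet $(A,C_0,B)$ has $h>8$ and derivative $2C_0\ge2$. In the same way it forces $C_0=1$.

Suppose $|C_{j-1}^2-c_{j-1}^2|\le(j-1)\varepsilon$. The link on $(A,C_{j-1},C_j)$ has $h=C_{j-1}^2+9-C_j^2$, and all other contributions to $G_{C_j}$ come from lighter triplets. If $h>\varepsilon$, then (3) gives $G_{C_j}<-\varepsilon$, so $C_j=R$ and $h<0$. If $h<-\varepsilon$, then $G_{C_j}>\varepsilon$, so $C_j=1$ and $h>0$. Both cases are contradictory. Hence $|C_j^2-c_j^2|\le j\varepsilon$. The second ruler is identical.

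The walls of $z$ now have arguments $c_i^2-z^2+O(\varepsilon)$ and $z^2-c_j^2+O(\varepsilon)$. If the upper one exceeds $\varepsilon$, the lower one has $\theta=0$. Then $G_z>\varepsilon$, so $z=1$, a contradiction. Similarly, if the lower one exceeds $\varepsilon$ then $z=R$, a contradiction. ∎

Let $\omega_z$ be the contribution of the walls of $z$ to $G_z$. It can be positive only within $O(\varepsilon)$ of the upper mark, and negative only within $O(\varepsilon)$ of the lower mark. Every node $z$ lies in $c+I(z)$. In particular, variables and gates lie in the interior of $[1,R]$, so $|G_z|\le\varepsilon$ for them.

**Lemma 4.6.** *Let $v\in[0,\bar v]^n$ be obtained from the variable items by subtracting $c$ and clipping. There is $\varepsilon'=2^{O(N)}W\varepsilon$ such that every gate item is within $\varepsilon'$ of its correct position on input $v$, and*
$$v_i>\varepsilon'\ \Rightarrow\ \partial_iF(v)\le\varepsilon',\qquad v_i<\bar v-\varepsilon'\ \Rightarrow\ \partial_iF(v)\ge-\varepsilon'.\tag{4}$$

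**Proof.** Consider a gate $z$ with sign $\sigma$ and inputs $x,y$, and write $g=g^\sigma(x,y)$ at their actual positions. Since $\sigma(b(z)-b(x))\ge3$ and radii are at most $1$, we have $\sigma(z-x)\ge1$. The link of the gate has
$$h=(g-z)(g+z-2x),\qquad\sigma(g+z-2x)\ge4.\tag{5}$$
Let $\lambda$ be its multiplier from (3), and define
$$p_z=2\lambda(z-x),\qquad\pi_{zx}=\frac{z-y}{z-x},\qquad\pi_{zy}=\frac{y-x}{z-x}.$$
The link contributes $-p_z$ to $G_z$, $p_z\pi_{zx}$ to $G_x$, and $p_z\pi_{zy}$ to $G_y$.

If $|h|\le\varepsilon$, then $|z-g|\le\varepsilon$ by (5). In that case $\pi_{zx},\pi_{zy}$ are within $O(\varepsilon)$ of $\partial_xg^\sigma,\partial_yg^\sigma$, and (2) gives
$$|\pi_{zx}|\,r(x)+|\pi_{zy}|\,r(y)\le r(z).\tag{6}$$

The Type A triplet is always active and contributes some $P\in[2,2WR]$ to $G_o$. Define the *load* on a variable or gate by
$$\ell_z=P\cdot\mathbf 1[z=o]+\sum_{z'\text{ reads }z}p_{z'}\pi_{z'z}.$$
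Then $G_z=\ell_z-p_z+\omega_z$ for a gate, and $G_z=\ell_z+\omega_z$ for a variable.

We prove, in reverse topological order, that every gate satisfies $|h|\le\varepsilon$ and $|p_z-\ell_z|\le\varepsilon$. Assume this for all gates after $z$.

*Step 1: the load is bounded.* Let $\Pi(z',z)$ be the sum, over backward paths from $z'$ to $z$, of the product of the $\pi$ values on the path. Set $\Pi(z,z)=1$. Expanding the definition of the load gives
$$\ell_z=P\,\Pi(o,z)+\sum_{\text{gates }z'\text{ after }z}(p_{z'}-\ell_{z'})\,\Pi(z',z).\tag{7}$$
By (6), the numbers $|\pi_{z'x}|\,r(x)/r(z')$ at the later gates are the transition probabilities of a backward walk that may stop early. The circuit is acyclic, so this walk visits $z$ at most once. Hence $|\Pi(z',z)|\le r(z')/r(z)\le1/\zeta$, and
$$|\ell_z|\le(2WR+N\varepsilon)/\zeta\le\mu .$$

*Step 2: the gate is correct.* Suppose $|h|>\varepsilon$. By (3) and (5), $|p_z|\ge2\mu$ and $p_z$ has the sign of $g-z$. By Lemma 4.3, $g$ lies at least $\zeta$ inside both wall marks.

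- If $z<g$, then $\omega_z\le0$, so $G_z\le-\mu$.
- If $z>g$, then $\omega_z\ge0$, so $G_z\ge\mu$.

Both cases contradict $|G_z|\le\varepsilon$. Thus $|h|\le\varepsilon$ and $|z-g|\le\varepsilon$. It follows that $\omega_z=0$, so $|p_z-\ell_z|\le\varepsilon$. This completes the induction.

Since $|\partial_xg^\sigma|+|\partial_yg^\sigma|\le3$, a forward induction places every gate within $2^{O(N)}\varepsilon$ of its correct position on input $v$. Each $\pi$ is therefore within $2^{O(N)}\varepsilon$ of the corresponding partial derivative in the exact evaluation. There are at most $2^N$ paths, each with at most $N$ bounded factors. So the chain rule gives
$$|\Pi(o,v_i)-\partial_iF(v)|\le2^{O(N)}\varepsilon .$$
Equation (7) also holds for variables, and shows that $|\ell_{v_i}-P\,\partial_iF(v)|\le2^{O(N)}W\varepsilon$. Now (4) follows from $|\ell_{v_i}+\omega_{v_i}|\le\varepsilon$, the sign conditions on $\omega_{v_i}$, and $P\ge2$. ∎

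### 4.4 Proof of Theorem 4.1

**Part 1.** Given a quadratic KKT instance $(q,\delta)$, apply the construction to the circuit of Lemma 4.4. We have
$$\partial_iF(v)=\beta\eta\,\psi'(v_i)\,\partial_iH(u),$$
and the factor in front of $\partial_iH$ is at least $2^{-O(N)}$. So for some $\varepsilon''=2^{O(N)}W\varepsilon$, condition (4) implies
$$u_i>\varepsilon''\ \Rightarrow\ \partial_iH(u)\le\varepsilon'',\qquad u_i<1-\varepsilon''\ \Rightarrow\ \partial_iH(u)\ge-\varepsilon''.$$

The decoder computes $u$ to accuracy $\varepsilon''$, which takes polynomial time and does not use the weights. It then rounds each coordinate within $2\varepsilon''$ of $0$ or $1$ to that endpoint. The coefficients of $q$ are at most $2^{O(N)}$ in absolute value, so these steps change $\nabla q$ by at most $2^{O(N)}\varepsilon''$. Also $|\partial_iH-\partial_iq|\le\delta/2$. The result is therefore a $\delta$-KKT point of $q$ for a tolerance with $\log(1/\varepsilon)=O(N+\log(W/\delta))$.

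**Part 2.** Given a LocalMaxCut instance with integer edge weights $a_{ij}$, use $\delta=1$ and the usual coordinatewise concave encoding
$$q(u)=-4\sum_{ij\in E}a_{ij}(u_i+u_j-2u_iu_j)+\sum_iu_i(1-u_i).$$

For $v\in[0,\bar v]^n$, let $f_v$ be the embedding that places the rulers at their marks and evaluates the circuit exactly. On this continuous family the walls have zero loss, and Types B, D and E have constant loss. Hence
$$\mathcal L(f_v)=\text{const}+w_{\mathrm A}\,(c+F(v))^2,$$
where $w_{\mathrm A}$ is the weight of the Type A triplet and $c+F(v)>0$.

A local minimum of $\mathcal L$ is $0$-stationary. By Lemmas 4.5 and 4.6 it equals some $f_v$. Then $v$ is a local minimum of $F$, and the corresponding $u$ is a local minimum of $H$ on $[0,1]^n$. Since $\partial_i^2H\le-3/2$, we must have $u\in\{0,1\}^n$.

Let $\Delta_i$ be the gain in cut weight from flipping vertex $i$. The inward derivative of $q$ in coordinate $i$ is $1-4\Delta_i$. That of $H$ is nonnegative, so $1-4\Delta_i\ge-1/2$. As $\Delta_i$ is an integer, $\Delta_i\le0$. Thus $u$ is a locally maximum cut.

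Finally, $v\in\{0,\bar v\}^n$, so the cut can be read from any point within distance $\bar v/3$ of $f_v$. After rescaling, we may take $\varepsilon_0=\bar v/(3R)$. ∎

## Conclusion

The discrete and continuous contrastive objectives respond differently to noise in the weights. For the discrete ones, inverse-polynomial noise is enough to find an exact local optimum with polynomially many moves. For the Triplet Loss, the triplets alone can encode any problem in CLS, and constant-factor changes in the weights do not help.

Several questions remain. We do not bound the smoothed running time of ordinary local search with fixed weights. We also do not know whether Theorem 3.1 extends to arbitrary bounded densities, or whether Corollary 3.4 holds in the bit model for $d\ge2$.

## A Omitted proofs for Section 4.1

**Proof of Lemma 4.3.** Let $b(z)$ be the value of $z$ when the variables and the source $\bar v$ are replaced by zero. These values are the integers listed in Section 4.1, and every block output has $b=0$.

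Put $\rho=\sqrt\zeta$. Give the variables and $\bar v$ radius $\rho$, and the integer sources radius $\zeta$. The claim about sources holds once $\rho\ge2\zeta$.

For a gate, let $r(z)$ be $3\zeta$ plus the supremum of the left side of (2). Within a block, compute this as though all block inputs had radius $\rho$. Inequality (2) remains true for an input of smaller radius.

The derived constants and the blocks have bounded depth, so all these radii are $O(\rho)$. On the intervals, the gate derivatives therefore differ by $O(\rho)$ from their central values $(1,0)$ or $(1/5,4/5)$. It follows that the derived constants and both gates of a squaring block have radius $O(\rho^2)$. The five gates of an addition block have radii
$$\tfrac45\rho,\quad\tfrac15\rho,\quad\tfrac8{25}\rho,\quad\tfrac8{25}\rho,\quad\tfrac8{25}\rho,$$
each up to $O(\rho^2)$.

For small $\rho$, all radii are at most $1$ and each block output has radius at most $\rho$. Increase the output radii to exactly $\rho$. This preserves (2) and matches the assumption on block inputs, so the assignment is valid for circuits of any depth. ∎

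**Proof of Lemma 4.4.** Let $\tilde q(t_0,\dots,t_n)$ be the quadratic form with $\tilde q(1,u)=q(u)$. The identities
$$8t_i^2=2(2t_i)^2,\qquad 8t_it_j=4(t_i+t_j)^2-(2t_i)^2-(2t_j)^2$$
give integers $e_{ij}$ with $8\tilde q(t)=\sum_{i\le j}e_{ij}(t_i+t_j)^2$.

For each nonzero $e_{ij}$ compute
$$y_{ij}=\mathrm{Sq}^{\operatorname{sign}e_{ij}}\bigl(\mathrm{Add}(t_i,t_j)\bigr)=\operatorname{sign}(e_{ij})\,\frac{\kappa^2}{6}(t_i+t_j)^2+\text{terms of order at least three}.$$
Repeated doubling gives a polynomial-size circuit of ordinary additions for $\sum|e_{ij}|\,y_{ij}$. Pad it with additions of zero so that every path from a $y_{ij}$ to the output has the same length $D$. Replace each addition by an Add block.

Call the resulting function $\Phi(t)$, and let $N_0>n$ be its number of nodes. Its second-order Taylor polynomial at zero is $\beta\tilde q(t)$, where $\beta=\frac43\kappa^{D+2}\ge2^{-O(N_0)}$.

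The derivatives of $g^\pm$ of orders one to three are bounded by an absolute constant. Suppose that the derivatives of each order $j\in\{1,2,3\}$ of all earlier nodes are bounded by $\Lambda^j$, with $\Lambda\ge1$. The chain rule then bounds those of the next node by $(O(\Lambda))^j$. Hence all third derivatives of $\Phi$ are at most $2^{O(N_0)}$ in absolute value.

For $\eta\in(0,1]$ define
$$H(u)=\frac{\Phi(\eta,\eta u_1,\dots,\eta u_n)}{\beta\eta^2}.$$
By Taylor's theorem, the first and second partial derivatives of $H-q$ on $[0,1]^n$ are at most $2^{O(N_0)}\eta$ in absolute value.

Let $\psi$ be the $L$-fold iterate of $t\mapsto\mathrm{Add}(t,0)$, and take $\eta=\psi(\bar v)$. Then $\psi(0)=0$ and $10^{-L}\le\psi'\le2^{-L}$ on $[0,\bar v]$, so $\bar v\,10^{-L}\le\eta\le2^{-L}$. A choice of $L=O(N_0+\log(1/\delta))$ makes the error at most $\delta/2$. The required circuit is
$$F(v)=\Phi\bigl(\psi(\bar v),\psi(v_1),\dots,\psi(v_n)\bigr).\qquad\blacksquare$$
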